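# Maximum Likelihood for Variance Estimation in Linear Models: Sharp Gaussian Approximation in Every Dimension and at Every Signal Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random-effects maximum likelihood estimator (MLE) of the noise variance and the signal strength is known to be asymptotically normal in fixed-effects models, when the dimension $p$ is proportional to the sample size $n$ and the signal-to-noise ratio $\eta_0^2$ is of constant order. We replace this limit theorem by a total variation bound with an absolute constant. The bound holds for all $n$, $p$ and $\eta_0^2$ and for every right-orthogonally invariant design. The approximating law is a Gaussian projected onto the parameter space, so zero signal and vanishing noise are covered. For Gaussian predictors the error is at most a constant times $m^{-1/2}$, where $m=\min\{n,\ |n-p|+n/\eta_0,\ p+n\eta_0^2\}$. A matching lower bound holds whenever the boundary of the parameter space is negligible. We deduce an explicit necessary and sufficient condition on $(n,p,\eta_0^2)$ for asymptotic normality.

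## 1 INTRODUCTION

The noise level and the signal strength of a regression govern the width of confidence intervals, the amount of regularization, and the heritability of a trait. Both are often estimated by treating the regression coefficients as independent Gaussian variables and maximizing the resulting likelihood.

Dicker & Erdogdu (2016, Theorem 2) showed that this MLE is asymptotically normal even when the coefficients are fixed. They assume that the predictors are iid Gaussian, that $p/n\to\rho\in(0,\infty)\setminus\{1\}$, and that the variance parameters stay in a compact subset of $(0,\infty)$. We remove the last two assumptions, weaken the first, and determine the rate.

(i) For every right-orthogonally invariant design, we bound the total variation distance from the MLE to a projected Gaussian vector by an explicit function of the spectrum and $\eta_0^2$ (Theorem 2). The rows may be dependent and need not have moments.

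(ii) For Gaussian predictors the distance is at most $Cm^{-1/2}$, where
$$m=\min\{n,\ |n-p|+n/\eta_0,\ p+n\eta_0^2\}.\tag{1}$$
This order is exact away from the boundary (Theorem 3).

(iii) We characterize the sequences $(n,p,\eta_0^2)$ along which the projection can be dropped, so that the estimated variance components are asymptotically normal (Corollary 1).

(iv) In the parametrization of Dicker & Erdogdu, with $\eta_0^2$ of constant order, joint normality holds exactly when $p=o(n^{3/2})$ (Corollary 2).

### 1.1 Related Work

Limit theorems for *random-effects* models include Jiang (1996), Bonnet et al. (2015) and Jiang et al. (2016). The closest finite-sample result is Proposition 3 of Dicker & Erdogdu (2017). It treats independent random effects and three times differentiable test functions. Its rate is $(1+p/n)n^{-1/2}\log^2n$, multiplied by a factor that diverges as $\eta_0^2$ tends to $0$ or $\infty$.

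For *fixed effects*, the strongest extension we know is due to Hu & Li (2022). They allow independent symmetric sub-Gaussian predictors, non-Gaussian noise and $\rho=1$. Their central limit theorem requires proportional growth, a fixed signal-to-noise ratio and dense coefficients, and it gives no rate. Their assumptions on the design and noise are not nested with ours.

Projected Gaussian limits at a boundary go back to Chernoff (1954) and Self & Liang (1987). Crainiceanu & Ruppert (2004) showed that this theory can fail for variance components. Zhang et al. (2024) and Ekvall & Bottai (2025) give normal approximations for the *score*, valid near the boundary, in correctly specified Gaussian mixed models. The quantity controlling their bounds is our $h$ below. We study the global maximizer of a misspecified, nonconcave likelihood. Berry–Esseen bounds for MLEs based on iid samples, such as those of Pinelis (2016), do not cover this setting.

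Several tools are borrowed. The spherical coupling is from Dicker & Erdogdu (2016); see also Janson et al. (2017). Theorem 1 follows the likelihood-field method of Ibragimov & Has'minskii (1981). Theorem 2 combines the normal map of Robinson (1992), the semigroup form of Stein's method (Götze, 1991), and localized integration by parts (e.g. Bally et al., 2020).

### 1.2 Overview of the Paper

Section 2 defines the estimator and its approximation. Section 3 recalls the coupling and develops two tools for working directly on the sphere. Section 4 proves the general bound. Section 5 treats Gaussian predictors, and Section 6 discusses limitations.

## 2 PRELIMINARIES

Let $X$ be an $n\times p$ matrix and let $\beta\in\mathbb R^p$ be fixed. We assume
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma_0^2I),\qquad X\overset{d}{=}XU\ \text{ for every orthogonal }U,\tag{2}$$
with $\epsilon$ independent of $X$ and $\sigma_0>0$. Put $\tau_0^2=\|\beta\|^2$, $\eta_0^2=\tau_0^2/\sigma_0^2$ and $\gamma_0=(\sigma_0^2,\tau_0^2)$. Let $K=XX^\top/p$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We assume that they are not all equal, since otherwise the likelihood cannot separate the two components. Until Section 5, all laws are conditional on $K$.

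The MLE $\hat\gamma=(\hat\sigma^2,\hat\tau^2)$ is any measurable global minimizer of
$$\log\det(\sigma^2I+\tau^2K)+y^\top(\sigma^2I+\tau^2K)^{-1}y$$
over those $\gamma=(\sigma^2,\tau^2)\in[0,\infty)^2$ for which the matrix is invertible. Define
$$u_i=\frac{(1,\lambda_i)^\top}{\sigma_0^2+\tau_0^2\lambda_i},\qquad \mathcal I=\frac12\sum_{i}u_iu_i^\top,\qquad \Sigma=\mathcal I^{-1}-\operatorname{diag}(0,2\tau_0^4/p).$$
The matrix $\Sigma$ is the covariance in Theorem 2 of Dicker & Erdogdu (2016), written for $(\sigma^2,\tau^2)$. Let $\Gamma\sim N(\gamma_0,\Sigma)$, and let $\Pi$ be the projection onto $[0,\infty)^2$ in the inner product given by $\mathcal I$. We shall compare $\hat\gamma$ with $\Pi\Gamma$.

**Notation.** Constants $c,C$ are positive and absolute unless stated otherwise. Products and functions of vectors act entrywise. For $f\in\mathbb R^n$, let $\operatorname{osc}(f)=\max f_i-\min f_i$ and $\operatorname{SS}(f)=\sum_i(f_i-\bar f)^2$. Let $f^\circ\in\mathbb R^p$ be obtained by truncating $f$, or padding it with zeros, and then subtracting the mean. Set
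$$w_i=\frac{\eta_0^2\lambda_i}{1+\eta_0^2\lambda_i},\qquad \delta_i=1-w_i,\qquad \tilde w=\frac1p\sum_iw_i .$$
Sums over $i$ run from $1$ to $n$. In sums over $j\le p$ we take $w_j=0$ and $\delta_j=1$ for $j>n$. The approximation error is expressed through
$$\varsigma^2=\max_iu_i^\top\Sigma u_i,\qquad S=\sum_{j\le p}(1-w_j^2),\qquad V=\|w^\circ\|^2,$$
$$\Delta=\begin{cases}\varsigma+S^{-1/2},&K\text{ invertible},\\ \varsigma+V^{1/2}/S,&K\text{ singular}.\end{cases}$$
Here $\varsigma$ is the largest relative standard error of a fitted variance $\hat\sigma^2+\hat\tau^2\lambda_i$, as computed from $\Sigma$. Since $V\le\sum_{j\le p}\delta_j^2\le S$, we have $V^{1/2}/S\le\Delta$ in both cases.

**Coordinates.** Identify $\gamma\in\mathbb R^2$ with $v=(u_i^\top\gamma)_{i\le n}$. These vectors form a plane $\mathcal V$ containing $\mathbf 1$, $w$ and $\delta$, and $\gamma_0$ corresponds to $\mathbf 1$. If $\tau_0>0$, then
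$$v=\alpha_1\delta+\alpha_2w,\qquad (\alpha_1,\alpha_2)=(\sigma^2/\sigma_0^2,\ \tau^2/\tau_0^2).$$
The quadrant becomes a cone $\mathcal K\subset\mathcal V$, and $\Pi$ becomes Euclidean projection onto $\mathcal K$. Let $P$ be the orthogonal projection onto $\mathcal V$, and put $h^2=\max_iP_{ii}$. For nonconstant $f\in\mathcal V$ we have $P_{ii}=1/n+(f_i-\bar f)^2/\operatorname{SS}(f)$, so
$$\frac{\operatorname{osc}(f)^2}{4\operatorname{SS}(f)}\le h^2\le\frac{2\operatorname{osc}(f)^2}{\operatorname{SS}(f)}.\tag{3}$$

Let $\nu_1$ be the unit vector along $(\lambda_i\delta_i)_i$. It has at most $p$ nonzero entries, and $w=\|w\|\nu_1$. Complete it to an orthonormal basis $\nu_1,\nu_2$ of $\mathcal V$. The vector $v$ corresponding to $\Gamma$ has covariance
$$2P-\frac2pww^\top=\frac{2S}p\nu_1\nu_1^\top+2\nu_2\nu_2^\top.\tag{4}$$
In particular $\Sigma$ is positive definite. Put
$$f_1=(p/2S)^{1/2}\nu_1,\qquad f_2=2^{-1/2}\nu_2,\qquad x_k=\langle f_k,v-\mathbf 1\rangle .$$
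In the coordinates $x=(x_1,x_2)$, the vector $\Gamma$ becomes $G\sim N(0,I_2)$. We use $\gamma$, $v$ and $x$ interchangeably, and write $|x|$ for the Euclidean norm of $x$.

The largest diagonal entry of (4) is $\varsigma^2$. It follows that
$$\|v-\mathbf 1\|\le\sqrt2|x|,\quad \|v-\mathbf 1\|_\infty\le\varsigma|x|,\quad \varsigma^2\ge\max\Big\{\frac2n,\frac{2S}{p^2}\Big\},\quad \frac{\varsigma^2}2\le h^2\le\frac{\varsigma^2}2+\frac1p.\tag{5}$$
Also $\|f_2\|_\infty\le\varsigma$. Using $\|w\|^2=p-S$, we get
$$\begin{aligned}S\ge p/2&\ \Longrightarrow\ \|f_1\|\le1\text{ and }\|f_1\|_\infty\le\varsigma,\\ S<p/2&\ \Longrightarrow\ f_1=tw\text{ with }0<t^2\le1/S.\end{aligned}\tag{6}$$

## 3 A COUPLING ARGUMENT

Let $z$ be the vector $(\sigma_0^2I+\tau_0^2K)^{-1/2}y$, written in an eigenbasis of $K$. Up to a constant, the objective function is
$$L(v)=\sum_i(\log v_i+z_i^2/v_i).$$
Almost surely no $z_i$ vanishes, so a minimizer exists. Multiplying $X$ on the right by an independent Haar matrix preserves both $K$ and the law of the data. Hence we may take
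$$z_i=\sqrt{w_i}\,g_i+\sqrt{\delta_i}\,e_i,$$
where $g$ is uniform on the sphere of radius $\sqrt p$ in $\mathbb R^p$ and $e\sim N(0,I_n)$ is independent of $g$. The first term is absent for $i>p$.

Approximating $g$ by a Gaussian vector would be too costly when $p$ is small. For tail bounds, an exact comparison is available.

**Lemma 1.** *If all $t_i<1/2$, then $\mathbb E\exp(\sum_it_iz_i^2)\le\prod_i(1-2t_i)^{-1/2}$.*

*Proof.* Integrating out $e$ leaves a constant times $\exp F(g)$, where $F$ is a homogeneous quadratic. Let $p\varrho^2\sim\chi^2_p$ be independent of $(g,e)$. By Jensen's inequality, $\mathbb E\exp F(g)\le\mathbb E\exp F(\varrho g)$. Replacing $g$ by $\varrho g\sim N(0,I_p)$ makes the $z_i$ iid standard normal. ∎

The second tool is integration by parts. A *form* is a function
$$Q=\sum_{j\le p}a_jg_j^2+\sum_{i\le n\wedge p}b_ig_ie_i+\sum_id_i(e_i^2-1),\qquad \sum_{j\le p}a_j=0.$$
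Give forms the inner product $[Q,Q']=2\langle a,a'\rangle+\langle b,b'\rangle+2\langle d,d'\rangle$, with norm $[Q]$. Then $\|Q\|_{L^r}\le C_r[Q]$ for all $r\ge1$. Indeed, the third sum has independent terms, the first reduces to such a sum by the Jensen argument above, and the second is Gaussian given $g$.

For $f\in\mathbb R^n$, the statistic $\xi(f)=\sum_if_i(z_i^2-1)$ is a form, with
$$a=(fw)^\circ,\qquad b=2f\sqrt{w\delta},\qquad d=f\delta .$$
Thus
$$[\xi(f),\xi(f')]=2\langle f,f'\rangle-\frac2p\langle f,w\rangle\langle f',w\rangle,$$
and the standardized scores $W_k=\xi(f_k)$, $k=1,2$, are orthonormal.

Let $A_Q$ denote differentiation along the vector field
$$\dot g_j=\Big(a_j-\frac1p\sum_la_lg_l^2\Big)g_j,\qquad \dot e_i=b_ig_i+d_ie_i.$$
The first component is half the spherical gradient of $\sum a_jg_j^2$, which is an eigenfunction of the spherical Laplacian with eigenvalue $-2$. The divergence theorem and Gaussian integration by parts give
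$$\mathbb E(A_QF)=\mathbb E(QF)\tag{7}$$
for smooth $F$ such that $F$ and $A_QF$ grow at most polynomially. Direct differentiation gives
$$A_QQ'=[Q,Q']+Q''-\frac2p\Big(\sum a_jg_j^2\Big)\Big(\sum a_j'g_j^2\Big),\tag{8}$$
where $Q''$ is the form with coefficients $(2aa'+bb')^\circ$, $2bd'+db'$ and $2dd'$.

Put $A_k=A_{W_k}$. Write $F=\mathcal O(t)$ if $\|A_{k_1}\cdots A_{k_l}F\|_{L^r}\le C_{l,r}t$ for all $l\ge0$, $r\ge1$ and $k_1,\dots,k_l\in\{1,2\}$. By the Leibniz rule and Hölder's inequality, such bounds multiply. Induction on $l$ using (8) shows that every form satisfies $Q=\mathcal O([Q])$.

**Lemma 2.** *Suppose $\Delta\le1$. Then $A_kW_l-I_{kl}=\mathcal O(\Delta)$. For every $f\in\mathbb R^n$, also $A_k\xi(f)-[W_k,\xi(f)]=\mathcal O(\Delta^{1/2}\|f\|)$.*

*Proof.* If $\|f_k\|_\infty\le\varsigma$ or $\|f_l\|_\infty\le\varsigma$, one of the two forms has all its coefficients bounded by $2\varsigma$, and (8) gives the first claim. By (6), it remains to treat $k=l=1$ with $f_1=tw$ and $t^2\le1/S$.

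A Lipschitz function $F$ with $F(0)=0$ satisfies $\|F(w)^\circ\|\le\operatorname{Lip}(F)V^{1/2}$. The coefficients of $W_1$ therefore obey
$$\|a^2\|+\|(b^2)^\circ\|+\|a\|^2/p\le CV^{1/2}/S\le C\Delta.$$
Since $1-\tilde w\le S/p$, we also have, by (5),
$$\|bd\|+\|d^2\|\le\frac3S\Big(\sum_{j\le p}\delta_j^3\Big)^{1/2}\le\frac CS\Big\{V^{1/2}+p^{1/2}(1-\tilde w)^{3/2}\Big\}\le C\Big(\frac{V^{1/2}}S+\frac{S^{1/2}}p\Big)\le C\Delta .$$
This proves the first claim.

In all cases, then, the coefficients of $W_k$ satisfy $\|a\|_\infty+\|d\|_\infty\le C\Delta^{1/2}$. For $Q'=\xi(f)$ we have $bb'=4dfw$ and $bd'=db'$, so (8) gives the second claim. ∎

## 4 FINITE-SAMPLE PROPERTIES

### 4.1 Concentration

The likelihood may have several local maxima. We first show that, at a global one, the ratios $\hat v_i$ of fitted to true variances are nearly equal.

**Theorem 1.** *Under (2), for $0<r\le1$,*
$$\mathbb P\{\operatorname{osc}(\log\hat v)\ge r\}\le C\exp(-cr^2/h^2).$$

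*Proof.* We may assume $r\ge h$. Choose $f\in\mathcal V$ with minimum $0$ and maximum $1$. Every positive vector in $\mathcal V$ is a multiple of $v(t)=\mathbf 1+(e^t-1)f$ for some real $t$, and $\operatorname{osc}(\log v(t))=|t|$. Let $\hat t$ correspond to $\hat v$. Replacing $f$ by $\mathbf 1-f$ reverses the sign of $t$, so it suffices to bound $\mathbb P(\hat t\ge r)$. Put
$$s_i(t)=\frac1n\sum_l\log v_l(t)-\log v_i(t),\qquad H(t)=\sum_iz_i^2(e^{s_i}-1),\qquad \Psi(t)=\sum_i\log\cosh\frac{s_i}2.$$
The minimum of $L$ over positive multiples of $v(t)$ is $n+n\log(n^{-1}\sum z_i^2e^{s_i})$. Positive multiples of $\mathbf 1$ are feasible, so $H(\hat t)\le0$. Therefore
$$\mathbb P(\hat t\ge r)\le\mathbb Ee^{-H(r)/4}+\int_r^\infty\mathbb E\{|H'|e^{-H/4}\}\,dt.\tag{9}$$
Lemma 1 and $\sum s_i=0$ give $\mathbb Ee^{-H/4}\le e^{-\Psi/2}$.

Next let $\varepsilon=\pm s'/(2\|s'\|)$ and $q_i=\{1+\tanh(s_i/2)\}/2$. Lemma 1 gives
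$$\mathbb E\exp\Big(-\frac H4\mp\frac{H'}{8\|s'\|}\Big)\le e^{-\Psi/2}\prod_i(1+\varepsilon_iq_i)^{-1/2}\le\exp\Big(-\frac\Psi2+\frac{\sqrt{2\Psi}+1}8\Big).$$
Here we used $\sum\varepsilon_i=0$, the bound $-\log(1+a)\le-a+a^2$ for $|a|\le1/2$, and $\tanh^2a\le2\log\cosh a$. Since $|a|\le e^a+e^{-a}$, the integrand in (9) is at most $C\|s'\|e^{-\Psi/4}$.

Let $\Psi_0=(2n)^{-1}\sum_{i,l}\min\{1,(s_i-s_l)^2\}$, so that $\Psi_0\le C\Psi$. For $t>0$ we have $v_i\ge1$ and $(\log v_i)'=(1-1/v_i)/(1-e^{-t})$. Hence
$$|s_i'-s_l'|\le\frac{\min\{1,|s_i-s_l|\}}{1-e^{-t}},\qquad \|s'\|\le\frac{C\Psi^{1/2}}{t\wedge1}.$$
Each $|s_i-s_l|$ is nondecreasing in $t$, and is at least $t|f_i-f_l|/e$ for $t\le1$. By (3), $\Psi\ge c(t\wedge1)^2/h^2$. The two extreme entries of $s$ also give $\Psi\ge t/2-2$. The integrand in (9) is thus at most
$$\frac{C}{t\wedge1}\exp\{-c(t\wedge1)^2/h^2-ct\}.$$
Integrating from $r\ge h$ completes the proof. ∎

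### 4.2 Gaussian Approximation

On the boundary of $\mathcal K$ the score need not vanish. We therefore work with a point whose projection is the MLE.

Choose $\omega\in\mathcal V$ with $\operatorname{osc}(\omega)=1$ as follows. If $K$ is invertible, let $\omega$ have mean zero. If $K$ is singular, let $\omega_1=0$ and $\omega_n=1$. In both cases $\|\omega\|_\infty\le1$. Each positive $v\in\mathcal V$ can be written as
$$v=\mu(\mathbf 1-s\omega),$$
with $\mu=\bar v$ or $\mu=v_1$ respectively, and $|s|=\operatorname{osc}(v)/\mu$. By (5), $\mu-1$ and $\mu s$ are linear functions of $x$ with norm at most $2\varsigma$.

The vector $P\{(z^2-\hat v)/\hat v^2\}$ is the negative gradient of $L$ in $\mathcal V$, so it lies in the normal cone of $\mathcal K$ at $\hat v$. Consequently
$$\hat v=\Pi v^\sharp,\qquad v^\sharp=\hat v+\hat\mu^2P\{(z^2-\hat v)/\hat v^2\}.$$
If $|\hat s|<1$, expanding $(1-\hat s\omega_i)^{-2}$ shows that the coordinates $x^\sharp$ of $v^\sharp$ satisfy
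$$x^\sharp=W+R(\Pi x^\sharp),\qquad R_k(x)=\sum_{j\ge1}(j+1)s^j\big\{\xi(f_k\omega^j)-\langle f_k\omega^j,v-\mathbf 1\rangle\big\}.\tag{10}$$
We show that $x^\sharp$ is close to $G$ in total variation, which gives the main result.

**Theorem 2.** *Under (2), for all $n$, $p$, $\beta$ and $\sigma_0>0$, and conditionally on $K$,*
$$d_{\rm TV}(\hat\gamma,\Pi\Gamma)\le C\Delta .$$

For example, if $p\ge n$ and $\beta\ne0$, then $S\ge\operatorname{SS}(w)$, and (3) and (5) give $\Delta\le3\operatorname{SS}(w)^{-1/2}$. No bound on the extreme eigenvalues is needed.

*Proof.* We may assume that $\Delta$ is below a small absolute constant. Put $\Lambda=1+\|f_1\omega\|$, so that $\|f_k\omega^j\|\le\Lambda$ for $j\ge1$.

If $S\ge p/2$, then $\Lambda\le2$ by (6). The same bound holds if $S<p/2$ and $K$ is singular, because then $0\le\omega=\mathbf 1-w/w_1\le\delta$ and $\|f_1\delta\|\le[W_1]=1$. If $K$ is invertible, then (5) and $S\le p$ give $h\le\Delta$, and (3) gives $\|\omega\|\le\sqrt2/h$. With (6), this yields $h\Lambda\le3\Delta$. In every case,
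$$\varsigma\Lambda\le5\Delta.\tag{11}$$

*Step 1: localization.* Fix a small absolute constant $c_0$. We claim that the event $\mathcal E=\{\Lambda|\hat s|\le c_0\}$ has probability at least $1-C\Delta^2$.

If $K$ is invertible or $p\ge\Delta^{-1/4}$, then $h\Lambda\le C\Delta^{1/8}$. The claim follows from Theorem 1 and the inequality $|\hat s|\le e^{\operatorname{osc}(\log\hat v)}-1$.

Suppose instead that $K$ is singular and $p<\Delta^{-1/4}$. Then $\Lambda\le2$, and (5) gives $n\ge2\Delta^{-2}$ and $\delta_j\le S\le\Delta^{3/2}$ for $j\le p$. In particular $\tau_0>0$. Let $\zeta_1$ and $\zeta_2$ be the averages of $z_i^2$ over $i>p$ and over $i\le p$. The forms $\zeta_1-1$ and $\zeta_2-1$ have norm at most $C\Delta^{3/4}$. Lemma 1 gives $\mathbb P(z_j^2\le t)\le e\,\mathbb Ee^{-z_j^2/t}\le2\sqrt t$. So, with probability at least $1-C\Delta^2$,
$$|\zeta_1-1|\le\Delta^{1/2},\qquad|\zeta_2-1|\le\Delta^{1/2},\qquad\min_{j\le p}z_j^2\ge\Delta^5.$$

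Work on this event, and let $o(1)$ denote quantities that tend to zero uniformly as $\Delta\to0$. With $\phi(t)=t-1-\log t\ge0$, the objective is, up to a constant,
$$(n-p)\phi(\zeta_1/\alpha_1)+\sum_{j\le p}\phi(z_j^2/v_j).$$
Its value at $v=\zeta_1\mathbf 1$ is at most $Cp\log(1/\Delta)$. Hence $\hat\alpha_1=1+o(1)$ and $\sum_{j\le p}z_j^2/\hat v_j\le Cp\log(1/\Delta)$. Since $\hat v_j\le\hat\alpha_2+2\Delta^{3/2}$, we get $\hat\alpha_2\ge c/\log(1/\Delta)$. Thus $\hat v_j=\hat\alpha_2\{1+o(1)\}$ for all $j\le p$.

The score equation $\sum_{j\le p}w_j(z_j^2/\hat v_j^2-1/\hat v_j)=0$ now gives $\hat\alpha_2=\zeta_2\{1+o(1)\}$. So $\hat s=o(1)$, and the claim follows.

*Step 2: the projection.* The plane is a union of four closed sectors, on each of which $\Pi$ is affine. They are $\mathcal K$, its polar cone, and two sectors that project onto the boundary rays. Let $\mathcal B=\{|x|\le\Delta^{-1/3}\}$. On $\mathcal B$ we have $\|v-\mathbf 1\|_\infty\le\Delta^{2/3}$, so $\mathcal B$ misses the polar cone.

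Let $\mathcal C$ be a sector meeting $\mathcal B$, and let $\Pi_{\mathcal C}$ be the affine extension of $\Pi|_{\mathcal C}$. We claim that $\Pi_{\mathcal C}$ is $C$-Lipschitz in the coordinates $x$. On $\mathcal V$ it is either the identity or $I-\nu\nu^\top$, where $\nu$ is a unit normal to a boundary ray. By (5) it suffices to bound $|\langle f_1,\nu\rangle|$.

- If $S\ge p/2$, the bound follows from (6).
- If $S<p/2$ and $K$ is singular, then $w_1^2>1/2$ and $w_n=0$. The boundary rays are spanned by $w$ and $\delta$, so they miss $\mathcal B$, and $\mathcal C=\mathcal K$.
- If $S<p/2$ and $K$ is invertible, take $v\in\mathcal B\cap\mathcal C$. Since $\nu\perp\Pi v$ and $\|\delta\|^2\le S$,
$$|\langle f_1,\nu\rangle|\le S^{-1/2}\|w-\Pi v\|\le S^{-1/2}(\|\delta\|+\sqrt2\Delta^{-1/3})\le C.$$

This proves the claim. It follows that $\Pi$ is $C$-Lipschitz on $\mathcal B$. As $\Pi$ fixes $x=0$, it also follows that
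$$|\Pi_{\mathcal C}x|\le C(|x|+D),\qquad D=\min_{x'\in\mathcal C}|x'|\le\Delta^{-1/3}.$$

*Step 3: a smooth solution for each sector.* Define $Z\ge1$ by
$$Z^2=1+\sum_F\Big\{F^2+\sum_k(A_kF)^2+\sum_{k,l}(A_kA_lF)^2\Big\},$$
where $F$ ranges over the functions $W_k$, $(A_kW_l-I_{kl})/\Delta$ and $2^{-j}\xi(f_k\omega^j)/\Lambda$, $j\ge1$. The series defines a polynomial in $(g,e)$, and $Z^2=\mathcal O(1)$ by Section 3. When $|s|\le1/8$, (10) gives
$$|R(x)|\le C\Lambda|s|(Z+\|v-\mathbf 1\|).\tag{12}$$

For $|x|\le C\Delta^{-1/3}$ we have $|s|\le C\varsigma|x|$, and the first two derivatives of $s$ are at most $C\varsigma$. Differentiate (10) termwise and use (11). This shows that $R$, and all its derivatives of total order at most two in $x$, $A_1$ and $A_2$, are bounded by
$$C\Delta(Z+|x|)^2.\tag{13}$$

On the open set $\Omega=\{Z<2\Delta^{-1/4}\}$, the maps $x\mapsto W+R(\Pi x)$ and $x\mapsto W+R(\Pi_{\mathcal C}x)$ therefore send $\mathcal B$ into its interior, with Lipschitz constant at most $C\Delta^{1/3}$. Let $T=T^{\mathcal C}$ be the fixed point of the second map. It is smooth on $\Omega$ by the implicit function theorem, and $|T|\le2Z$. Put $M_{kl}=A_kT_l$. Differentiating the fixed-point equation once and twice, and using (13), gives
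$$|T-W|+\|M-I\|+\sum_k\|A_kM\|\le C\Delta(Z+D)^2\le C\Delta^{1/3}.\tag{14}$$

We also have $\|\hat v-\mathbf 1\|\le\|v^\sharp-\mathbf 1\|\le\sqrt2|x^\sharp|$. So (10) and (12) give $|x^\sharp|\le3Z$ on $\mathcal E$, if $c_0$ is small. On $\mathcal E\cap\Omega$, then, $x^\sharp$ is the unique fixed point of the first map in $\mathcal B$. On this event,
$$T^{\mathcal C}\in\mathcal C\ \text{ or }\ x^\sharp\in\mathcal C\quad\Longrightarrow\quad x^\sharp=T^{\mathcal C}.\tag{15}$$

*Step 4: total variation.* Let $\chi=\psi(\Delta^{1/2}Z^2)$, where $\psi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Since $Z^2=\mathcal O(1)$, both $\mathbb P(\chi\ne1)$ and $\mathbb E(Z^6|A_k\chi|)$ are at most $C\Delta^2$.

Let $\varphi$ be smooth and compactly supported, with $|\varphi(x)|\le(1+|x|)^6$. The Ornstein–Uhlenbeck solution
$$\Phi(x)=-\int_0^\infty\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\,\mathbb E\big\{G\,\varphi(e^{-t}x+\sqrt{1-e^{-2t}}\,G)\big\}\,dt$$
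satisfies $\operatorname{div}\Phi-\langle x,\Phi\rangle=\varphi-\mathbb E\varphi(G)$ and $|\Phi(x)|\le C(1+|x|)^6$. By the chain rule, $(\operatorname{div}\Phi)(T)=\sum_{k,l}(M^{-1})_{lk}A_k\{\Phi_l(T)\}$. Applying (7), we find
$$\mathbb E\big[\chi\{\varphi(T)-\mathbb E\varphi(G)\}\big]=\sum_l\mathbb E\Big[\Phi_l(T)\Big\{\chi(M^{-1}W-T)_l-\sum_kA_k\big(\chi(M^{-1})_{lk}\big)\Big\}\Big].$$
By (14),
$$|\mathbb E\{\chi\varphi(T)\}-\mathbb E\varphi(G)|\le C\Delta(1+D)^2.\tag{16}$$
This bounds a weighted variation norm, so it extends to all measurable $\varphi$ with $|\varphi|\le(1+|x|)^6$.

For a Borel set $B$, take $\varphi=(1+D)^2\,1_{B\cap\operatorname{int}\mathcal C}$. This is admissible because $|x|\ge D$ on $\mathcal C$. Divide (16) by $(1+D)^2$, and use (15) and Step 1, to get
$$\mathbb P(x^\sharp\in B\cap\operatorname{int}\mathcal C)\ge\mathbb P(G\in B\cap\operatorname{int}\mathcal C)-C\Delta.$$
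Sum over the sectors meeting $\mathcal B$. Since $\mathbb P(G\notin\mathcal B)\le C\Delta$, we obtain $d_{\rm TV}(x^\sharp,G)\le C\Delta$. Applying $\Pi$ proves the theorem. ∎

## 5 GAUSSIAN PREDICTORS

From now on $n\ge2$ and the entries of $X$ are iid $N(0,1)$. Distances remain conditional on $K$, and $\mathbb E\,d_{\rm TV}$ denotes their average over $K$. This average also bounds the unconditional distance.

### 5.1 Formulas for the Approximation Error

Besides $m$ in (1), where $n/0=\infty$, we need a measure of distance from the boundary. For $\eta_0>0$ define $N$ by
$$\frac1N=\frac1n+\frac{p+n\eta_0^2}{n^2\eta_0^4}+\begin{cases}(n-p+n/\eta_0)^{-1},&p<n,\\[2pt] \eta_0^4(p-n+n/\eta_0)^3/(np)^2,&p\ge n.\end{cases}$$
A termwise comparison gives $N\le4m$.

We shall see that $1/N$ is the typical size of $\upsilon^2=\Sigma_{11}/\sigma_0^4+\Sigma_{22}/\tau_0^4$. Under the law of $\Gamma$, (4) shows that $\alpha_2-\alpha_1$ has variance $2/\operatorname{SS}(w)-2/p$ and that $\bar v$ has variance at most $2/n$. Also $\upsilon^2\ge\varsigma^2\ge2/n$. Hence
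$$\upsilon^2\asymp\frac1n+\frac1{\operatorname{SS}(w)}-\frac1p=\frac1n+\frac{S+(\sum_iw_i)^2/n}{p\operatorname{SS}(w)}.\tag{17}$$
If $p\ge n/2$, this is of order $1/\operatorname{SS}(w)$, because $\operatorname{SS}(w)\le n/4$.

We use three facts about a standard Gaussian $r'\times r$ matrix with $r'\ge r$.

(a) All singular values lie within $\sqrt r+t$ of $\sqrt{r'}$, with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

(b) If $r'=r$, the $j$th smallest singular value lies in $[cj/\sqrt r,\,Cj/\sqrt r]$, with probability at least $1-Ce^{-cj}$ (Szarek, 1991; Wei, 2016, Corollary 1.11).

(c) The smallest singular value is at most $t(\sqrt{r'}-\sqrt{r-1})$ with probability at most $(Ct)^{r'-r+1}+e^{-cr'}$ (Rudelson & Vershynin, 2009, Theorem 1.1).

**Lemma 3.** *Suppose $m$ exceeds a large absolute constant. There is an event $\mathcal G$, determined by $K$, with $\mathbb P(\mathcal G^c)\le C/m$ and $\mathbb E(\Delta1_{\mathcal G})\le Cm^{-1/2}$. If $\eta_0>0$, then $\upsilon^2\asymp1/N$ on $\mathcal G$.*

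*Proof.* Put $k=|n-p|$. Let $\kappa$ be a small absolute constant, chosen in Case 3. In each case, $\mathcal G$ is the event on which the stated eigenvalue bounds hold.

*Case 1: either $p\ge(1+\kappa)n$, or $k<\kappa n$ and $\eta_0\le1/\kappa$.* Here $m\asymp n$. By (a), with probability at least $1-2e^{-cn}$, we have $\operatorname{osc}(\lambda)\le C\sqrt{n/p}$ and $\delta_i\asymp(1+\eta_0^2)^{-1}$.

Next, $\operatorname{SS}(\lambda)\ge\sum_{i\ne l}K_{il}^2$, and this sum has mean $n(n-1)/p$. Its variance is $O(n^2/p^2)$, because $\operatorname{Var}(K_{12}^2)\le9/p^2$, $\operatorname{Cov}(K_{12}^2,K_{13}^2)=2/p^3$, and terms with disjoint indices are independent. So $\operatorname{SS}(\lambda)\asymp n^2/p$ with probability $1-O(n^{-2})$.

Since $\lambda_i\delta_i-\lambda_l\delta_l=(\lambda_i-\lambda_l)\delta_i\delta_l$, (3) gives $h^2\le C/n$. Also $S/p\ge1-\tilde w\ge c$. Thus $\Delta\le Cn^{-1/2}$, and
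$$\upsilon^2\asymp1/\operatorname{SS}(w)\asymp p(\eta_0^4+\eta_0^{-4})/n^2\asymp1/N.$$

*Case 2: $p\le(1-\kappa)n$.* Here $m\asymp\min\{n,\,p+n\eta_0^2\}$. Let $\vartheta=\max_{j\le p}|p\lambda_j/n-1|$. By (a), $\mathbb E\vartheta\le C\sqrt{p/n}$, and with probability at least $1-2e^{-cn}$ we have $\lambda_j\asymp n/p$ for all $j\le p$. Put $\delta_*=p/(p+n\eta_0^2)$. For $j\le p$,
$$\delta_j\asymp\delta_*,\qquad|\delta_j-\delta_*|\le C\vartheta\delta_*,\qquad w_j\asymp1-\delta_*,\qquad\nu_{1j}\asymp p^{-1/2}.$$
Hence $S\asymp p\delta_*$ and $V^{1/2}/S\le C\vartheta p^{-1/2}$.

The vector $\nu_2$ is proportional to $\mathbf 1-\langle\mathbf 1,\nu_1\rangle\nu_1$. The latter has bounded entries, and the last $n-p$ of them equal one. By (4), $\varsigma^2\le C(1/n+\delta_*/p)\le C/m$. Finally $\operatorname{SS}(w)\asymp p(1-\delta_*)^2$, so (17) gives $\upsilon^2\asymp1/N$.

*Case 3: $k<\kappa n$ and $\eta_0>1/\kappa$.* Here $m=k+n/\eta_0<2\kappa n$. The constants in this case do not depend on $\kappa$. List the nonzero eigenvalues increasingly as $\lambda_{(j)}$. The matrix $X$ contains a square Gaussian matrix of order $n\wedge p$, and it can be extended to one of order $n\vee p$. Interlacing and (b) give $\lambda_{(j)}\asymp j^2/n^2$ for all $j\ge m/2$, with probability at least $1-Ce^{-cm}$.

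Now put $\delta_*=\{n/(\eta_0m)\}^2\le1$. If $k<m/2$, then $\delta_*\ge1/4$. Otherwise (c) gives $\lambda_{(1)}\ge cm^2/n^2$, with probability at least $1-Ce^{-cm}$. Either way,
$$(1+\eta_0^2\lambda_{(j)})^{-1}\asymp\delta_*\min\{1,m^2/j^2\},\qquad1\le j\le n\wedge p.$$
If $p\ge n$, then $\delta_n\asymp\delta_*$. If $p<n$, there are $k$ further entries $\delta_i=1$. Since $k\ge m/2$ or $\delta_*\ge1/4$, both situations give
$$\sum_i\delta_i^l\asymp m\delta_n^l,\qquad l=1,2,3.\tag{18}$$

For small $\kappa$ it follows that $\operatorname{SS}(w)=\operatorname{SS}(\delta)\asymp m\delta_n^2$. Hence $h^2\le C/m$ and $\upsilon^2\asymp1/(m\delta_n^2)\asymp1/N$. If $p\ge n$, then $S\ge k+cm\delta_*\ge cm$. If $p<n$, then $S\asymp m\delta_*$ and $V\le Cm\delta_*^2$. So $\Delta\le Cm^{-1/2}$. ∎

Theorem 2 and Lemma 3 give the upper bound in the next theorem. That bound is trivial when $m$ is bounded.

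**Theorem 3.** *There are absolute constants $c,C,C_0$ such that, for Gaussian predictors and all $n\ge2$, $p\ge1$, $\beta$ and $\sigma_0>0$,*
$$\mathbb E\,d_{\rm TV}(\hat\gamma,\Pi\Gamma)\le Cm^{-1/2}.$$
*If $\beta\ne0$ and $N\ge C_0\log(2+m)$, then also*
$$\mathbb E\,d_{\rm TV}(\hat\gamma,\Pi\Gamma)\ge cm^{-1/2}.$$

### 5.2 Proof of the Lower Bound

Since $N\le4m$, taking $C_0$ large makes $m$ large. Fix $K$ in $\mathcal G$, and in Case 2 require also $\vartheta\le C\sqrt{p/n}$. Such $K$ have probability at least $1/2$. For them,
$$\Delta\le Cm^{-1/2},\qquad\mathbb P(G\notin\mathcal K)\le2e^{-1/(2\upsilon^2)}\le1/m.$$
Write $\mathsf d=d_{\rm TV}(\hat\gamma,\Pi\Gamma)$ and $M_3=\max_{|t|=1}|\mathbb E\langle t,W\rangle^3|$. We first bound $M_3$ above in terms of $\mathsf d$, and then bound it below.

Let $T=T^{\mathcal K}$, for which $D=0$. Consider the signed measure $B\mapsto\mathbb E\{\chi1_B(T)\}-\mathbb P(G\in B)$. By Step 1 and (15), its variation norm is at most $C(\mathsf d+1/m)$. By (16), its variation norm with weight $(1+|x|)^6$ is at most $C\Delta$. The Cauchy–Schwarz inequality gives, for $|t|=1$,
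$$|\mathbb E\chi\langle t,T\rangle^3|\le C\{\Delta(\mathsf d+1/m)\}^{1/2}.$$

At $x=W$ we have $v-\mathbf 1=P(z^2-\mathbf 1)$. Therefore (10), (13) and (14) give, on $\Omega$,
$$T_k=W_k+2\Lambda\,\ell(W)Y_k+O(\Delta^2Z^4),\qquad Y_k=\xi\{(I-P)(f_k\omega)\}/\Lambda .$$
Here $\ell$ is the linear part of $s$, so $\Lambda\|\ell\|\le C\Delta$. Since $[W_l,Y_k]=0$, Lemma 2 gives $A_lY_k=\mathcal O(\Delta^{1/2})$. Two applications of (7) then yield $\mathbb E(W_iW_jW_lY_k)=O(\Delta^{1/2})$. So $\mathbb E\chi\langle t,T\rangle^3=\mathbb E\langle t,W\rangle^3+O(\Delta^{3/2})$, and
$$M_3\le C\{\Delta(\mathsf d+1/m)\}^{1/2}+C\Delta^{3/2}.\tag{19}$$
It remains to show that $M_3\ge cm^{-1/2}$. Then (19) gives $\mathsf d\ge cm^{-1/2}$, as $m$ is large.

Comparing $g$ with $\varrho g\sim N(0,I_p)$ gives, for any form,
$$\mathbb EQ^3=\frac{8p^2}{(p+2)(p+4)}\sum a_j^3+\frac{6p}{p+2}\sum a_jb_j^2+6\sum d_ib_i^2+8\sum d_i^3.\tag{20}$$
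For $Q=\xi(f)$ and $b_f=\langle f,w\rangle/p$, this becomes
$$\mathbb E\xi(f)^3=8\Big(\sum_if_i^3-3b_f\sum_if_i^2w_i+2pb_f^3\Big)+O(\|f\|_\infty^3).\tag{21}$$
Polarizing, and using $\langle f_2,w\rangle=0$, we obtain
$$\mathbb E\{W_2^2\,\xi(\mathbf 1)\}=8\sum_if_{2i}^2(1-\tilde ww_i)+O(\varsigma^2).$$
In Case 1 the sum is at least $c$ because $1-\tilde w\ge c$. In Case 2 it is at least $\sum_{i>p}f_{2i}^2\ge c$. The form $\xi(\mathbf 1)$ is a combination of $W_1$ and $W_2$ with norm at most $\sqrt{2n}$. Hence $M_3\ge cn^{-1/2}$ in both cases. This settles Case 1.

In Case 2, also apply (20) to $W_1$. Here $f_{1j}\asymp(p\delta_*)^{-1/2}$ for $j\le p$, so the last two terms total at least
$$8\sum_{j\le p}f_{1j}^3\delta_j^2\ge c(p+n\eta_0^2)^{-1/2}.$$
The entries $f_{1j}w_j$ agree up to a relative error $O(\vartheta\delta_*)$, since $d\log w/d\log\lambda=\delta$. So the first two terms are bounded in absolute value by $C\|a\|_\infty\le C\vartheta p^{-1/2}\le Cn^{-1/2}$. Together with $M_3\ge cn^{-1/2}$, this settles Case 2.

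In Case 3, take $f_2$ to be a positive multiple of $\delta-tw$, where $t=\langle\delta,w\rangle/\|w\|^2$. For small $\kappa$, (18) gives $0\le t\le Cm\delta_n/n$ and $\|\delta-tw\|^2\le Cm\delta_n^2$. It also gives
$$\sum_i(\delta_i-tw_i)^3\ge\sum_i\delta_i^3-3t\sum_i\delta_i^2-nt^3\ge cm\delta_n^3 .$$
By (21), $\mathbb EW_2^3\ge cm^{-1/2}-C\varsigma^3$. This settles Case 3. ∎

### 5.3 Comparison to the Asymptotic Theorem

We now determine when the projection can be omitted.

**Corollary 1.** *Let $\beta\ne0$. Then*
$$\mathbb E\,d_{\rm TV}(\hat\gamma,\Gamma)\le C(m^{-1/2}+e^{-cN}).$$
*Along any sequence of models, this distance tends to zero if and only if $N\to\infty$. Equivalently, $n\to\infty$, $n\eta_0^2/\sqrt p\to\infty$, and*
$$n-p+\frac n{\eta_0}\to\infty\ \text{ where }p<n,\qquad\frac{\eta_0^2(p-n+1)^{3/2}}{np}\to0\ \text{ where }p\ge n.$$

*Proof.* The bound follows from Theorem 3, Lemma 3 and $\mathbb P(\Pi\Gamma\ne\Gamma)\le2e^{-1/(2\upsilon^2)}$. It gives sufficiency because $N\le4m$.

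For necessity, note that $\hat\gamma$ lies in the quadrant, while $\Gamma$ leaves it with probability at least $\mathbb P(G_1>\sqrt2/\upsilon)$. So $\upsilon\to0$ in probability. By Lemma 3 it suffices to show that $m\to\infty$.

By (5) and Jensen's inequality, $\upsilon^2\ge2/n$ and $\upsilon^2\ge2S/p^2\ge2/(p+\eta_0^2\operatorname{tr}K)$. Since $\mathbb E\operatorname{tr}K=n$, both $n$ and $p+n\eta_0^2$ diverge. Also $\upsilon^2\ge1/(\sigma_0^4\mathcal I_{11})=2/\sum_i\delta_i^2$. Suppose $|n-p|+n/\eta_0$ were bounded along a subsequence. Lowering $\eta_0$ can only increase the $\delta_i$, so we may apply (18) with $m$ equal to a large constant. Then $\sum_i\delta_i^2$ is bounded with probability at least $1/2$, a contradiction. ∎

For example, when $p=2n$ normality holds exactly for $n^{-1/2}\ll\eta_0^2\ll n^{1/2}$. When $p=n$ the upper limit rises to $n^2$, and when $p=n/2$ there is no upper limit.

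Dicker & Erdogdu (2016) state their theorem for $\theta=(\sigma^2,\eta^2)$. Let
$$\Theta=n^{1/2}\mathcal J^{1/2}(\hat\theta-\theta_0)$$
be their standardized statistic, where $(n\mathcal J)^{-1}$ is the covariance obtained from $\Sigma$ by the delta method. Set $\Theta=0$ if $\hat\sigma^2=0$. For $\eta_0^2$ of constant order, Corollary 1 allows $p=o(n^2)$. The nonlinear change of parameters narrows this range.

**Corollary 2.** *Let $\eta_0^2$ lie in a compact subset of $(0,\infty)$. With $C$ depending only on that set,*
$$\mathbb E\,d_{\rm TV}(\Theta,G)\le C(n^{-1/2}+pn^{-3/2}).$$
*As $n\to\infty$, this distance tends to zero if and only if $p=o(n^{3/2})$.*

*Proof.* Linearizing $\tau^2=\sigma^2\eta^2$ replaces $\alpha_2$ by $\alpha_1+\alpha_2/\alpha_1-1$. So, up to an orthogonal map determined by $K$, we have $\Theta=F(\hat x)$ when $\hat\sigma^2>0$, where
$$F(x)=\Big(x_1-\langle f_1,w\rangle\frac{(\alpha_1-1)(\alpha_2-\alpha_1)}{\alpha_1},\ x_2\Big).$$

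Put $\varepsilon=n^{-1/2}+pn^{-3/2}$, which we may assume is small. Then $m\asymp n$ and $N\asymp\sqrt n/\varepsilon$. Work on $\mathcal G\cap\{\operatorname{tr}K\le2n\}$, whose complement has probability $O(1/n)$. Since $S\ge p^2/(p+\eta_0^2\operatorname{tr}K)$ and $\|w\|^2\le n\wedge p$,
$$\langle f_1,w\rangle^2=p\|w\|^2/(2S)\le Cn.$$
The functions $\alpha_k-1$ are linear in $x$ with norm at most $\upsilon$, and $\upsilon\le\sqrt n\,\upsilon^2\le C\varepsilon$. Hence, on the ball $|x|\le\varepsilon^{-1/4}$, the map $F$ is injective and
$$|F(x)-x|+\|\nabla F(x)-I\|\le C\varepsilon(1+|x|)^2.$$
On this ball, the Gaussian density at $F(x)$ times $|\det\nabla F(x)|$ equals the density at $x$ times $1+O\{\varepsilon(1+|x|)^3\}$. A change of variables gives $d_{\rm TV}(F(G),G)\le C\varepsilon$. The bound now follows from Corollary 1.

Conversely, suppose $p\ge cn^{3/2}$ along a subsequence, and take any sequence of matrices $K$ in $\mathcal G$. Case 1 applies and gives $\langle f_1,w\rangle\asymp\sqrt n$. The linear functions $\alpha_1-1$ and $\alpha_2-\alpha_1$ have squared norms $2\|w\|^2/\{n\operatorname{SS}(w)\}$ and $2/\operatorname{SS}(w)-2/p$. Both are of order $p/n^2$. After passing to a further subsequence, there are two possibilities.

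If $p/n^2$ stays away from zero, the constraint $\hat\sigma^2\ge0$ confines $\Theta$ to a half-plane whose Gaussian measure stays away from one.

If $p=o(n^2)$, then $\hat x\to G$ in law and $\hat\alpha_1\to1$. The first coordinate of $F$ is $x_1-t_n\ell_n(x)\ell_n'(x)/\alpha_1$, where $\ell_n,\ell_n'$ are linear with norm one and $t_n\asymp pn^{-3/2}\ge c$. Along a further subsequence, $|\Theta|$ either diverges in probability or converges in law to a variable with second moment $2+t^2\,\mathbb E\{\ell(G)\ell'(G)\}^2>2$.

In neither case does the distance tend to zero. ∎

## 6 DISCUSSION

The fixed-effects covariance formula of Dicker & Erdogdu remains valid far outside proportional asymptotics, once the Gaussian law is projected onto the parameter space. This includes fixed $p$ with a strong enough signal, and $p\gg n^2$, where the estimator is inconsistent. Under the hypotheses of their theorem, the approximation error for $(\hat\sigma^2,\hat\tau^2)$ is of exact order $n^{-1/2}$.

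Three limitations remain. The lower bound is proved only for $N\ge C_0\log(2+m)$, although the upper bound needs no such condition. We have not identified the limit laws when $m$ stays bounded. Finally, the proofs use Gaussian noise and exact orthogonal invariance, so they give no rate for the non-Gaussian iid designs studied by Hu & Li (2022).
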